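\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Clustering Heterogeneous Items through Bandit Feedback\\ When No Single Feature Is the Right One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must split $n$ items into two groups by querying, one at a time, noisy values of their $d$ features. When the items of a group are identical, one good feature classifies all of them. We study heterogeneous groups, in which each item deviates from the center of its group by a persistent random vector of scale $\rho$. The case $\rho=0$ is the model of Graf, Thuot and Verzelen. The case $\rho=1$ contains the classical Gaussian mixture, with a data matrix that is read entry by entry. We determine the optimal budget, up to polylogarithmic factors in the budget and in $\rho$, for every gap vector, every level of heterogeneity, and all groups of at least polylogarithmic size. The lower bound holds for learners that know the instance up to symmetry. In the Gaussian case, the algorithm that attains it needs no parameter of the instance, not even $\rho$. Heterogeneity makes the search for features depend on the fourth power of the gaps, and it creates a phase transition at which adding items makes the whole task polynomially cheaper.
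\end{abstract}

\section{Introduction}

We consider a pure exploration problem in which $n$ items, each described by $d$ features, belong to two hidden groups. In each round the learner picks an item and a feature, and receives a noisy value. It has to recover the groups from few queries. Graf, Thuot and Verzelen \cite{GTV} studied this problem when the items of a group are identical. Their algorithm finds one discriminative feature and then queries it repeatedly on every item. They close their paper with the problem of handling heterogeneous groups, in particular when the level of heterogeneity is unknown.

Heterogeneity is the normal situation in applications. Asking many workers how many wheels are visible in a picture removes their mistakes, but some pictures of vehicles show no wheel. Repeating an assay removes the measurement error, but not the variation between patients. Once the variation within groups exceeds the gaps between them, no single feature separates the groups, however often it is queried. The learner then needs a panel of features. To recognize these features it needs labelled items, and to label items it needs the features.

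We determine the cost of this problem. To illustrate the answer, suppose that the two centers differ by $\pm h$, with $h\le1$, on $s$ features and agree elsewhere. Let $\theta n$ be the size of the smaller group and $\rho$ the level of heterogeneity. Up to logarithmic factors, the optimal budget is
\begin{equation}\label{eq:intro}
\begin{cases}
\displaystyle \frac{d}{\theta sh^2}+\frac{\rho^2d}{\theta sh^4}+\frac n{h^2}&\text{if }\ \rho^2/h^2\ll s\wedge\theta n,\\[3mm]
\displaystyle \frac{\rho^2d^2}{\theta s^2h^4}&\text{if }\ \theta n\ll\rho^2/h^2\ll s\sqrt{\theta n/d}.
\end{cases}
\end{equation}
Our \textbf{main contributions} hold for arbitrary gap vectors.
\begin{itemize}
\item We define an explicit complexity $H$, and an algorithm whose budget is at most $H$ up to logarithmic factors (Theorem~\ref{thm:main}). It adapts to the gaps and to the group sizes. For Gaussian groups it also adapts to the heterogeneity, whose covariance may be unknown.
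\item We prove a matching lower bound for every instance, against all adaptive algorithms (Theorem~\ref{thm:LB}). This is the main technical result.
\item The general algorithm uses exhaustive search. For balanced groups with independent features and enough items, a polynomial-time version attains the first line of \eqref{eq:intro} (Theorem~\ref{thm:fast}).
\end{itemize}

\noindent\textbf{Connection to bandit clustering.} In \cite{Yang,TCGV,TVGV}, a query returns a sample of a whole item. In \cite{Ariu,GTV}, it concerns one feature. In all these models, repeating a query eventually reveals the information that defines the groups. Here each entry holds only a bounded amount of that information, and this produces the terms in $\rho$ in \eqref{eq:intro}.

\medskip\noindent\textbf{Connection to Gaussian mixtures.} When the full matrix is observed, the separation needed for clustering is well understood in the dense case \cite{Ndaoud} and in the sparse case \cite{LWB,EGV}. Even \cite{Even} treats a matrix with missing entries, which the learner does not choose. For balanced groups and equal nonzero gaps, the conditions under which $H$ is finite agree up to logarithms with the conditions for exhaustive search in \cite{EGV}. Our results say how many adaptively chosen entries are needed throughout the feasible region.

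\medskip\noindent\textbf{Connection to planted structures.} R\'acz and Schiffer \cite{RS} and Huleihel, Mazumdar and Pal \cite{HMP} study the number of edge queries needed for planted cliques and dense subgraphs. The detection rate of \cite{HMP}, stated for two fixed edge densities, is the analogue of the term $\rho^2d/(\theta sh^4)$. We borrow from these works the idea of applying a scan statistic \cite{BI} to a random submatrix. Our setting involves weak signals on many scales, repeated queries, and a choice between good features and features that are easy to find.

\medskip\noindent\textbf{Connection to lower bounds for pure exploration.} One step of our proof exchanges two columns, in the spirit of the permutation arguments of \cite{SJR}. A trade-off between exploration and certification is proved for dueling bandits in \cite{STV}. We have to control two searches, for items and for features, each of which could speed up the other.

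\medskip\noindent\textbf{Organization.} Section~\ref{sec:model} defines the model. Sections~\ref{sec:UB} and~\ref{sec:LB} state the upper and lower bounds, and Section~\ref{sec:disc} discusses them. The proofs of the theorems are in the appendix.

\section{Problem formulation and notation}\label{sec:model}

Let $M\in\R^{n\times d}$ be the matrix whose rows are the feature vectors of the items. A random vector $Z$ is $\sigma$-subGaussian if $\E e^{\ip yZ}\le e^{\sigma^2\|y\|^2/2}$ for all $y$.

\begin{assumption}[Heterogeneous groups]\label{as:groups}
There are distinct centers $\mu^0,\mu^1\in\R^d$, a non-constant label vector $g\in\{0,1\}^n$ and a level $\rho\in[0,1]$ such that row $i$ of $M$ is $\mu^{g(i)}+Z_i$. The vectors $Z_i$ are independent and $\rho$-subGaussian. They are drawn once, before the first query.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
A query of $(i,j)$ returns $M_{ij}$ plus a fresh $1$-subGaussian noise, whose conditional law given $M$ and the past depends only on $(i,j,M_{ij})$.
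\end{assumption}

The noise may vanish, so the model includes a fixed data matrix. The bound $1$ on the two scales is a normalization. Some statements use one of the following additional conditions.
\begin{itemize}
\item[(G)] $Z_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\rho^2I_d$, and the noise is Gaussian with a variance that depends only on $j$.
\item[(I)] The coordinates of each $Z_i$ are independent.
\end{itemize}

The learner chooses its queries adaptively. If it stops, it returns a partition of $[n]$, and its budget is the number of queries made. It is \emph{$\delta$-correct} if it returns a wrong partition with probability at most $\delta$. All probabilities include the draw of the $Z_i$.

The \emph{gap vector} is $\Delta=\mu^1-\mu^0$, and $h_1\ge\dots\ge h_d$ are the absolute values of its entries. We call the index $s$ of $h_s$ a \emph{rank}. The smaller group has size $m=\theta n$. For a rank with $h_s>0$, let
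\[
\kappa_s=1\vee\frac{\rho^2}{h_s^2},\qquad \tau_s=1\vee\frac1{h_s^2}.
\]
Classifying one item with features of gap $h_s$ takes about $\tau_s$ queries, spread over at least about $\kappa_s$ distinct features.

\section{Algorithms}\label{sec:UB}

\subsection{Introduction to our method}

The algorithm learns a direction $y\in\R^d$ on some of the items, projects the other items on $y$, and accepts the result if the projections form two well separated clumps. This test is valid for every $y$. We can therefore try all tuning parameters on a grid.

We first shuffle the items $2,\dots,n$ and form two disjoint \emph{folds}, each a list of $n'=\lfloor n/5\rfloor$ disjoint pairs. For a pair $u=(i,i')$ let $\eta_u=g(i)-g(i')$. The pair is \emph{mixed} if $\eta_u\ne0$. The algorithm runs in phases $A=2,4,8,\dots$, and in phase $A$ it sets
\[
L=\lceil10\log(ndA/\delta)\rceil .
\]

Directions are learned through one primitive. Given a set $P$ of pairs and an integer $r$, $\texttt{Sample}(P,r)$ draws a uniform set $J$ of $d\wedge\lfloor A/(r|P|)\rfloor$ features. It queries both items of each pair $r$ times on each feature of $J$, which costs at most $2A$ queries. It returns the differences of the averages,
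\[
D_{uj}=\eta_u\Delta_j+N_{uj},\qquad u\in P,\ j\in J .
\]
For fixed $P$, the rows $N_u$ are independent and $\sigma_r$-subGaussian, where $\sigma_r^2=2(\rho^2+1/r)$.

A \emph{$k$-sign vector} has $k$ entries in $\{-1,1\}$ and all other entries equal to $0$. A run of a subroutine is abandoned if one of its instructions cannot be carried out, for instance for lack of pairs.

\subsection{Warm-up: scanning a random submatrix}

The subroutine $\texttt{Scan}(P,q,k,r)$ calls $\texttt{Sample}(P,r)$. It returns a maximizer $(x,y)$ of $x^\top Dy$ over $q$-sign vectors $x$ on $P$ and $k$-sign vectors $y$ on $J$. It thus looks for pairs and features jointly. Under the conditions of Lemma~\ref{lem:scan}, $y$ is a good direction and most pairs in $\supp x$ are mixed.

\subsection{First step: proposing a direction}

Each of the following subroutines works within one fold. It returns a direction $y$ and a number of repetitions.

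\paragraph{$\texttt{Select}(a,k,r,k',r')$, with $k'\le k$.}
\begin{enumerate}
\item Let $P$ be the first $a$ pairs, and obtain $x$ from $\texttt{Scan}(P,16(k+L),k,r)$.
\item Draw a uniform subset $P'$ of $\supp x$ of size $16(k'+L)$.
\item Obtain $y$ from $\texttt{Scan}(P',k',k',r')$ and return $(y,r')$.
\end{enumerate}
The first scan finds mixed pairs, and the second uses them to find better features. This order follows \cite{GTV}, with sets in place of one item and one feature.

\paragraph{$\texttt{Pool}(k,r)$.} Call \texttt{Sample} on the whole fold, with $r$ repetitions. Find a $k$-sign vector $x$ maximizing
\[
Q(x)=\sum_{u\ne u'}x_ux_{u'}\ip{D_u}{D_{u'}},
\]
and return $(y,r)$ with $y=\sum_ux_uD_u$, extended by zero outside $J$. As in \cite{Ndaoud}, the diagonal of the Gram matrix is removed. This subroutine serves when there are too few items to recognize individual features.

\paragraph{$\texttt{Doubling}(a,k,r)$, with $2\le k\le a$.}
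\begin{enumerate}
\item Call \texttt{Sample} on the first $a$ pairs. Find $j\ne j'$ in $J$ maximizing $|\ip{D_{\cdot j}}{D_{\cdot j'}}|/\|D_{\cdot j}\|$, with $0/0=0$. Set $y=e_{j'}$.
\item For $q=1,2,4,\dots,k/2$, call \texttt{Sample} on the next $a/q$ pairs, read the features of $\supp y$ on them in the same way, and set $V=Dy$. Keep the $2q$ features $j\in J\setminus\supp y$ with the largest $|\ip V{D_{\cdot j}}|$. Replace $y$ by the $2q$-sign vector of the signs of these inner products.
\item Return $(y,r)$.
\end{enumerate}
All calls use $r$ repetitions. Each update resembles a step of the truncated power method \cite{YZ}. The schedule reverses that of Sequential Halving \cite{KKS}: the number of features doubles while the number of pairs halves, so all stages have the same allowance.

\subsection{Second step: \texttt{Certify}}

Suppose that $(y,r)$ was learned on one fold. If $nr|\supp y|>10A$, it is discarded. Otherwise, $\texttt{Certify}(y,r)$ queries every item $i$ outside that fold $r$ times on each feature of $\supp y$. From the averages $\bar X_i$ it computes the score $\ip y{\bar X_i}$. It then sets a tolerance $\hat\varepsilon$ by one of two rules.
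\begin{itemize}
\item \emph{Known $\rho$.} Take $\hat\varepsilon=\sigma_r\|y\|\sqrt L$.
\item \emph{Unknown $\rho$, under} (G). Fix $L$ disjoint triples of scored items in advance. In each triple, compute the smallest distance between two scores. Let $\hat\varepsilon$ be $5\sqrt{2L}$ times the largest of these $L$ numbers.
\end{itemize}
If two consecutive sorted scores differ by more than $2\hat\varepsilon$, the scored items are split there and the split is \emph{certified}. The second rule works because two of any three items share a group.

\subsection{Main algorithm}

\begin{algorithm}[h]
\caption{\texttt{PanelClustering}$(\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$A=2,4,8,\dots$}
\FOR{each fold and each choice of parameters in $\{1,2,4,\dots,A\}$}
\STATE run \texttt{Select} and \texttt{Pool}, and pass their outputs to \texttt{Certify}
\ENDFOR
\STATE if each fold has produced a certified split, label every item by whether it is on the side of item $1$, and stop
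\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\gamma>0$, consider the two sets of ranks
\[
\cS(\gamma)=\Big\{s: h_s>0,\ s\wedge m\ge\frac{\gamma\rho^2}{h_s^2}\Big\},\qquad
\cS'(\gamma)=\Big\{s: h_s>0,\ s\wedge s\sqrt{\tfrac md}\ge\frac{\gamma\rho^2}{h_s^2}\Big\}.
\]
With the convention $\min\emptyset=\infty$, let
\[
H_1=\min_{s\in\cS(\gamma)}\frac{d\kappa_s\tau_s}{\theta s},\qquad
H_2=\min_{s\in\cS(\gamma)}\Big(\frac{d\kappa_s}{s}+n\Big)\tau_s,\qquad
H_3=\min_{s\in\cS'(\gamma)}\frac ds\Big(\frac{d\kappa_s}{\theta s}+n\Big)\tau_s,
\]
and define the complexity
\begin{equation}\label{eq:H}
H(\gamma)=(H_1+H_2)\wedge H_3 .
\end{equation}

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that the following holds. Let $\delta\in(0,1/2]$, and suppose that $\rho$ is known or that {\rm(G)} holds. Then Algorithm~\ref{alg:main} is $\delta$-correct. Moreover, let $B\ge1$ and $\ell=\log(ndB/\delta)$. If
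\[
m\ge C\ell^2\qquad\text{and}\qquad H(C\ell^2)\le B,
\]
then with probability at least $1-\delta$ the algorithm returns the true partition within $C\ell^{10}B$ queries.
\end{theorem}

The three terms have the following meaning.
\begin{itemize}
\item \textbf{Finding the smaller group.} A block of $\kappa_s/\theta$ items and $d\kappa_s/s$ features contains about $\kappa_s$ items of the smaller group and $\kappa_s$ good features. Reading each entry $\tau_s/\kappa_s$ times makes them detectable. This gives $H_1$.
\item \textbf{Building and using a panel.} With labelled items at hand, each of the $\kappa_s$ features costs $d\tau_s/s$ queries to find. Each item then costs $\tau_s$ queries to classify. This gives $H_2$.
\item \textbf{Clustering without selection.} If $m<\kappa_s$, even a full column does not show whether its feature is good. The features must then be used in bulk, at an extra factor $d/s$. This gives $H_3$.
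\end{itemize}

The \emph{fast version} of Algorithm~\ref{alg:main} replaces \texttt{Pool} by \texttt{Doubling}, and runs \texttt{Select} only with $k=k'=1$, where \texttt{Scan} reduces to sorting each column. Each phase then takes time polynomial in $n$, $d$, $A$ and $L$.

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, the fast version is $\delta$-correct. Assume also {\rm(I)}, and suppose that some $s\in\cS(C\ell^2)$ satisfies
\[
\theta^2n\ge C\ell^5\kappa_s^2\qquad\text{and}\qquad\Big(\frac{d\kappa_s}{\theta^2s}+n\Big)\tau_s\le B .
\]
Then with probability at least $1-\delta$ the fast version returns the true partition within $C\ell^{10}B$ queries.
\end{theorem}

\section{Lower bounds}\label{sec:LB}

Fix $\Delta\ne0$, $1\le m\le n/2$ and $\rho\in[0,1]$. Let $\mathcal E_{per}(\Delta,m,\rho)$ be the set of environments of the following form. Some $m$ items have center $U$, where $U$ is obtained from $\Delta$ by permuting the entries and changing signs. The other items have center $0$. The deviations are $\mathcal N(0,\rho^2I_d)$ and the noise is $\mathcal N(0,1-\rho^2)$. All these environments have the same complexity \eqref{eq:H}.

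\begin{theorem}\label{thm:LB}
There is a numerical constant $C$ such that the following holds. Let $n\ge100$, let $B\ge1$ be an integer, and let $\lambda=C\log^5(ndB)$. Suppose that
\[
H(1/\lambda)\ge\lambda B .
\]
Then for every algorithm, even one that depends on $(\Delta,m,\rho)$, there is an environment in $\mathcal E_{per}(\Delta,m,\rho)$ in which it returns the true partition within $B$ queries with probability at most $1/4$.
\end{theorem}

The proof combines two facts. An item of the smaller group stays hidden until enough good features have been explored on that group, and a hidden item cannot be targeted. Likewise, a good feature cannot be targeted until it has been explored on the smaller group. Below the budget $H$, neither search gets far enough for the learner to finish.

The two theorems combine into a statement of instance optimality.

\begin{corollary}\label{cor:opt}
Suppose that some algorithm succeeds within $B$ queries, with probability more than $1/4$, in every environment of $\mathcal E_{per}(\Delta,m,\rho)$. Let $\ell=\log(ndB/\delta)$ and assume $m\ge C\ell^2$, for a numerical constant $C$. Consider any environment as in Theorem~\ref{thm:main} with the same $\Delta$ and $m$, and with heterogeneity $\rho'\le\rho/(C\ell^4)$. There, Algorithm~\ref{alg:main} succeeds within $C\ell^{15}B$ queries with probability at least $1-\delta$.
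\end{corollary}

\begin{proof}
Theorem~\ref{thm:LB} gives $H(1/\lambda)<\lambda B$ at level $\rho$. If $\rho'\le\rho$ and $\gamma\rho'^2\le\rho^2/\lambda$, then $H(\gamma)$ at level $\rho'$ is at most $H(1/\lambda)$ at level $\rho$, by definition. Apply Theorem~\ref{thm:main} with $\lambda B$ in place of $B$.
\end{proof}

The slack in $\rho$ matters only near the boundaries of $\cS$ and $\cS'$. Away from them, the two bounds match at the same $\rho$.

\begin{corollary}\label{cor:sparse}
Let $\Delta$ have $s$ nonzero entries, all of magnitude $h\le1$. Let $\ll$ denote inequality by a sufficiently large fixed power of $\log(nd/h)$, and assume $m\gg1$. In each case of \eqref{eq:intro}, that formula gives, up to a power of $\log(nd/h)$, the smallest budget that achieves success probability $1/2$ on $\mathcal E_{per}(\Delta,m,\rho)$.
\end{corollary}

\begin{proof}
Each finite minimum is attained at the rank $s$. In the first case this rank lies in $\cS$, and $H_3\ge(H_1+H_2)/2$. In the second case $\cS$ is empty, $m\le d$, the rank $s$ lies in $\cS'$, and $n\le d\kappa_s/(\theta s)$.
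\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Comparison to homogeneous groups.} For $\rho=0$ and bounded gaps, $H$ is the complexity of \cite{GTV} up to a logarithmic factor. Theorem~\ref{thm:LB} then gives the trade-off conjectured there, at constant confidence and with changes of sign allowed. Heterogeneity costs nothing while it stays below the relevant gaps. Beyond that point it multiplies the cost of the search by $\kappa_s$, and leaves the cost $n\tau_s$ of classification unchanged.

\paragraph{More items can be cheaper.} Take $\rho=1$, $\theta=1/2$, $s=d^{0.7}$ and $h=d^{-0.1}$. By Corollary~\ref{cor:sparse}, and up to logarithms, clustering $d^{0.19}$ items takes $d$ queries, whereas clustering $d^{0.21}$ items takes only $d^{0.7}$. The additional items make individual features recognizable.

\paragraph{Binary answers.} With $\rho=1$ and no noise, Theorem~\ref{thm:main} covers independent answers in $\{-1,1\}$, each of which can be collected only once. Taking signs maps $\mathcal E_{per}(\Delta,m,1)$ to such a model, with gaps $2\Phi(h_s)-1$, where $\Phi$ is the standard normal distribution function. These gaps are of order $h_s$ when $h_1\le1$, so the lower bound transfers as well.

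\paragraph{Limitations.} We have not optimized the logarithms, and the dependence on $\log(1/\delta)$ is polynomial, whereas it is nearly linear in \cite{GTV}. The upper bound needs groups of polylogarithmic size. Theorem~\ref{thm:fast} loses a factor $1/\theta$ and needs $n\gtrsim\kappa_s^2$. For sparse gaps, there is evidence that this last condition is necessary in polynomial time even with the full matrix \cite{LWB,EGV}. We do not know whether the factor $1/\theta$ can be avoided. We also leave open the case of more than two heterogeneous groups.

\appendix

\section{Notation}\label{app:not}

We write $x\lesssim y$ if $x\le Cy$ for a numerical constant $C$. In a hypothesis, $A\gtrsim x$ means $A\ge Cx$ for a sufficiently large numerical constant $C$.

In Appendices~\ref{app:cert} and~\ref{app:prop} we fix a phase $A$ and a fold. No run uses data from another run, except that \texttt{Certify} receives its input. We may therefore imagine that all runs of all phases are executed. An event holds \emph{w.h.p.}\ if it fails with probability $\lesssim nd^2Le^{-L}$. An output $(y,r)$ is \emph{separating} if
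\begin{equation}\label{eq:sep}
nr|\supp y|\le10A\qquad\text{and}\qquad|\ip y\Delta|>60L\sigma_r\|y\| .
\end{equation}
Let $K=C_1L^2$, where $C_1$ is a sufficiently large numerical constant. For a rank $s$ with $h=h_s>0$, call a feature $j$ \emph{strong} if $|\Delta_j|\ge h$. Let $k=k(s)$ be the least power of two with $k\ge1\vee K\rho^2/h^2$. Let $r=r(s)$ be the least power of two with $r\ge1\vee K/(kh^2)$. Since $\kappa_s\le\tau_s$,
\begin{equation}\label{eq:kr}
\sigma_r^2\le\frac{4kh^2}K,\qquad k\le2K\kappa_s,\qquad kr\le2K\tau_s .
\end{equation}
In particular, a $k$-sign vector $y$ with $|\ip y\Delta|\ge kh/2$ satisfies $|\ip y\Delta|\ge\sqrt K\sigma_r\|y\|/4$, and hence the second condition of \eqref{eq:sep}.

\section{Analysis of \texttt{Certify}}\label{app:cert}

\begin{lemma}\label{lem:cert}
For each call, the following holds with probability at least $1-(2n+1)e^{-L}$. Any certified split is the true partition of the scored items. Moreover, a split is certified if $(y,r)$ is separating, $n\ge5L$, and both groups occur among the scored items.
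\end{lemma}

\begin{proof}
Condition on the shuffle and on $y$, which is independent of the deviations and noises of the scored items. The centered scores are independent and $\varsigma$-subGaussian, with $\varsigma=\sigma_r\|y\|/\sqrt2$. For the second rule, let $\varsigma$ be instead their common standard deviation, which is no larger. With probability at least $1-2ne^{-L}$, every score is within $\varepsilon=\varsigma\sqrt{2L}$ of its mean.

We claim that $\varepsilon\le\hat\varepsilon\le15L\sigma_r\|y\|$, outside a further event of probability $e^{-L}$. This is clear for the first rule. For the second rule, each triple contains two items of the same group, so $\hat\varepsilon\le10\sqrt{2L}\,\varepsilon=20L\varsigma$. If $\varsigma>0$, a difference of two scores has density at most $1/(2\varsigma\sqrt\pi)$. The smallest distance in a triple is therefore below $\varsigma/5$ with probability at most $3/(5\sqrt\pi)<1/e$. The triples are independent, and the claim follows.

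The scores of each group span at most $2\hat\varepsilon$, so a larger gap cannot cut a group. If $(y,r)$ is separating, the two means differ by more than $4\hat\varepsilon$, so a gap larger than $2\hat\varepsilon$ exists.
\end{proof}

\section{Analysis of \texttt{Select}, \texttt{Pool} and \texttt{Doubling}}\label{app:prop}

Throughout this appendix we assume $m\ge\gamma\ge10^5K$. For $s\in\cS(\gamma)$, this gives
\begin{equation}\label{eq:small}
k(s)=1\qquad\text{or}\qquad k(s)\le2K\rho^2/h_s^2\le2\cdot10^{-5}(s\wedge m).
\end{equation}

\begin{lemma}\label{lem:scan}
Let $q\ge k$ and $kh^2\ge2^{10}L\sigma_r^2$. Outside an event of probability $e^{-L}$, the output of $\texttt{Scan}(P,q,k,r)$ has the following property, even if $P$ depends on earlier data. If $P$ contains $q$ mixed pairs and $J$ contains $k$ features with $|\Delta_j|\ge h$, then $|\ip y\Delta|\ge7kh/8$ and $\supp x$ contains at least $6q/7$ mixed pairs.
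\end{lemma}

\begin{proof}
Imagine that the call draws $N$ for the whole fold and all features, and reveals only the entries in $P\times J$. On the full table there are at most $(2n')^q(2d)^k\le e^{qL}$ choices of $(x,y)$, and each $x^\top Ny$ is $\sigma_r\sqrt{qk}$-subGaussian. The set of choices is symmetric. With probability at least $1-e^{-L}$, all of them thus satisfy
\[
|x^\top Ny|\le2\sigma_rq\sqrt{kL}\le qkh/16 .
\]
Let $x^*$ agree with $\eta$ on $q$ mixed pairs of $P$, and let $y^*$ agree with the signs of $\Delta$ on $k$ of the features in the statement. Recall that $x^\top Dy=\ip x\eta\ip y\Delta+x^\top Ny$. Comparing the maximizer with $(x^*,y^*)$ gives $\ip x\eta\ip y\Delta\ge7qkh/8$, hence $|\ip y\Delta|\ge7kh/8$. Comparing it with $(\pm x^*,y)$ gives $|\ip x\eta|\ge q-qkh/(8|\ip y\Delta|)\ge6q/7$.
\end{proof}

\begin{proposition}\label{prop:select}
Let $s'\le s$ be ranks in $\cS(\gamma)$, and suppose that
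\[
A\gtrsim L^5\Big[\frac{d\kappa_s\tau_s}{\theta s}+\Big(\frac{d\kappa_{s'}}{s'}+n\Big)\tau_{s'}\Big].
\]
Then w.h.p.\ some run of \texttt{Select} has a separating output.
\end{proposition}

\begin{proof}
Take $(k,r)=(k(s),r(s))$ and $(k',r')=(k(s'),r(s'))$, so that $k'\le k$. Let $a$ be the least power of two with $a\ge384(k+L)/\theta$. By \eqref{eq:small} we have $a\le n'$, $k\le s$ and $k'\le s'$. By Lemma~\ref{lem:sampling}(b), the first $a$ pairs contain $16(k+L)$ mixed pairs w.h.p.

By \eqref{eq:kr}, $(k+L)^2r\lesssim L^5\kappa_s\tau_s$, and likewise for $s'$. The assumption on $A$ thus ensures that the two scans draw at least $d\wedge8d(k+L)/s$ and $d\wedge8d(k'+L)/s'$ features, respectively. It also ensures that $nk'r'\le A$ and that all parameters are at most $A$. By Lemma~\ref{lem:sampling}(a), w.h.p.\ the two sets of features contain $k$ gaps of size at least $h_s$ and $k'$ gaps of size at least $h_{s'}$, respectively.

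Lemma~\ref{lem:scan} shows that a fraction at least $6/7$ of $\supp x$ is mixed. So $P'$ contains $k'$ mixed pairs w.h.p., by Lemma~\ref{lem:sampling}(a). A second application of Lemma~\ref{lem:scan} gives $|\ip y\Delta|\ge7k'h_{s'}/8$, and the output is separating.
\end{proof}

\begin{proposition}\label{prop:pool}
Let $s\in\cS'(\gamma)\setminus\cS(\gamma)$, and suppose that $A\gtrsim L^2\frac ds\big(\frac{d\kappa_s}{\theta s}+n\big)\tau_s$. Then w.h.p.\ some run of \texttt{Pool} has a separating output.
\end{proposition}

\begin{proof}
Here $\gamma\rho^2/h_s^2>m\ge\gamma$, so $h_s<\rho$ and $\kappa_s=\rho^2\tau_s=\rho^2/h_s^2$. Take powers of two $r\in[\rho^{-2},2\rho^{-2})$ and $k\in(m/480,m/240]$. Write $\sigma=\sigma_r\le2\rho$. The fold contains $k$ mixed pairs w.h.p. Let
\[
b_0=\frac{8Kd\kappa_s}s\vee\frac{64Kd^2\kappa_s^2}{ks^2}.
\]
Since $s\in\cS'(\gamma)$, we have $b_0\le d$. By the assumption on $A$, the size $b=|J|$ is at least $b_0$. Also $nrb\le10A$, because $n\le10n'$. W.h.p.\ $J$ contains at least $bs/(2d)$ strong features, and then $R=\|\Delta_J\|^2\ge\rho^2bs/(2d\kappa_s)$ satisfies
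\begin{equation}\label{eq:R}
\sigma^2\le R/K,\qquad \sigma^2\sqrt{b/k}\le R/\sqrt K .
\end{equation}
There are at most $e^{kL}$ sign vectors $x$. By Lemma~\ref{lem:quad} and union bounds, w.h.p.\ for all $u$ and $x$,
\begin{gather*}
|\ip{N_u}{\Delta_J}|\le\sigma\sqrt{2LR},\qquad \Big\|\sum_ux_uN_u\Big\|^2\lesssim k\sigma^2(b+kL),\\
\Big|\sum_{u\ne u'}x_ux_{u'}\ip{N_u}{N_{u'}}\Big|\lesssim k\sigma^2\big(\sqrt{bkL}+kL\big).
\end{gather*}
By \eqref{eq:R}, $Q(x)$ then differs from $R\big(\ip x\eta^2-\sum_ux_u^2\eta_u^2\big)$ by at most a constant times $k^2R\sqrt{L/K}$. This is at most $k^2R/8$ for $C_1$ large. The maximizer therefore has $\ip x\eta^2\ge k^2-k-k^2/4\ge k^2/4$. Using \eqref{eq:R} again,
\[
|\ip y\Delta|\ge\frac{kR}2-k\sigma\sqrt{2LR}\ge\frac{kR}4,\qquad
\sigma\|y\|\lesssim k\sigma\sqrt R+\sigma^2\sqrt{kb}+\sigma^2k\sqrt L\lesssim\frac{kR}{\sqrt K}.
\]
The implied constants do not depend on $C_1$, so \eqref{eq:sep} holds for $C_1$ large.
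\end{proof}

\begin{proposition}\label{prop:doubling}
Assume {\rm(I)}. Let $s\in\cS(\gamma)$ have $k(s)\ge2$. Suppose that $\theta^2n\gtrsim L^5\kappa_s^2$ and $A\gtrsim L^6\big(\frac{d\kappa_s}{\theta^2s}+n\big)\tau_s$. Then w.h.p.\ some run of \texttt{Doubling} has a separating output.
\end{proposition}

\begin{proof}
Take $k=k(s)$, $r=r(s)$, $h=h_s$, and the least power of two $a\ge48^2Lk^2/\theta^2$. The run uses at most $3a\le n'$ pairs, and $nkr\le A$. Put $\varepsilon=\sigma_r\sqrt{2L}$. By \eqref{eq:kr}, $\varepsilon\le h\sqrt k/16$.

Consider a stage with $a/q$ pairs; the initial stage has $q=1$. We have $A\gtrsim raLd/s$ by \eqref{eq:kr}, so the stage draws at least $d\wedge8d(3q+L)/s$ features. Also $s\ge3q$ by \eqref{eq:small}. By Lemma~\ref{lem:sampling}, w.h.p.\ the stage has $3q$ strong features in $J$ and $\nu\ge\theta a/(24q)\ge k$ mixed pairs.

Let $y$ be a $q$-sign vector that is independent of the noise $N$ of this stage, and let $V=Dy$. By (I), the columns $N_{\cdot j}$ with $j\notin\supp y$ are independent of $V$. So w.h.p., for all these $j$,
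\begin{equation}\label{eq:corr}
\Big|\frac{\ip V{D_{\cdot j}}}{\|V\|}-\chi\Delta_j\Big|\le\varepsilon,\qquad\text{where }\chi=\frac{\ip V\eta}{\|V\|}.
\end{equation}
Suppose in addition that $\Gamma=|\ip y\Delta|\ge qh/2$. W.h.p.\ $|\ip\eta{Ny}|\le\varepsilon\sqrt a$ and every entry of $Ny$ is at most $\varepsilon\sqrt q$ in absolute value, so that $\|Ny\|\le\varepsilon\sqrt a$. Moreover $\Gamma\nu\ge h\theta a/48\ge hk\sqrt a\ge16\sqrt k\,\varepsilon\sqrt a$. Hence
\begin{equation}\label{eq:chi}
|\chi|\ge\frac{\Gamma\nu/2}{\Gamma\sqrt\nu+\varepsilon\sqrt a}\ge\frac{\sqrt k}4\ge\frac{4\varepsilon}h .
\end{equation}

\emph{Initial stage.} Apply \eqref{eq:corr} with $y=e_j$ for all $j\in J$, and \eqref{eq:chi} for one strong $j$. The maximal value $z$ of the criterion is then at least $3\varepsilon$. Let $(j,j')$ be the maximizer, and let $\chi$ correspond to $e_j$. We have $|\chi\Delta_{j'}|\ge z-\varepsilon$. Since $J$ contains a strong feature other than $j$, we also have $|\chi|h\le z+\varepsilon$. Thus $|\Delta_{j'}|\ge h/2$.

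\emph{Later stages.} Assume $|\ip y\Delta|\ge qh/2$. There are $2q$ strong features in $J\setminus\supp y$. By \eqref{eq:corr} and \eqref{eq:chi}, every feature that is kept satisfies
\[
|\chi\Delta_j|\ge|\chi|h-2\varepsilon\ge|\chi|h/2\ge2\varepsilon .
\]
It thus has $|\Delta_j|\ge h/2$, and it receives the sign of $\chi\Delta_j$. So the new vector satisfies $|\ip y\Delta|\ge(2q)h/2$. By induction the output satisfies $|\ip y\Delta|\ge kh/2$, and it is separating.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:fast}]
Phase $A$ makes at most $4A^5$ calls to \texttt{Certify}. By the choice of $L$, the failure probabilities in Lemma~\ref{lem:cert} sum to at most $\delta/2$ over all phases. The two sets of scored items cover $[n]$, and both contain item $1$. So both versions are $\delta$-correct.

For Theorem~\ref{thm:main}, consider the first phase with $A\ge C'L^5B$, where $C'$ is a large constant. In that phase $L\lesssim\ell$ and $A\lesssim\ell^5B$. For $C$ large, $\gamma=C\ell^2$ satisfies $m\ge\gamma\ge10^5K$. There are two cases.
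\begin{itemize}
\item Suppose that $H_1+H_2\le2B$. Let $s_1$ and $s_2$ attain $H_1$ and $H_2$. Apply Proposition~\ref{prop:select} with $s=s_1$ and $s'=s_1\wedge s_2$. Since $\tau_s$ is nondecreasing in $s$, the bracket there is at most $2H_1+H_2\le4B$.
\item Otherwise $H_3\le B$. The rank attaining $H_3$ is not in $\cS(\gamma)$, since that would give $H_1+H_2\le2H_3$. Apply Proposition~\ref{prop:pool}.
\end{itemize}
In both cases, w.h.p.\ each fold produces a separating output. Each fold also contains a mixed pair w.h.p., so both groups occur among the scored items. For $C$ large, these events fail with total probability at most $\delta/2$. By Lemma~\ref{lem:cert}, the algorithm stops by the end of this phase. Each parameter takes at most $L$ values and each run costs $\lesssim A$ queries. The total budget is therefore $\lesssim L^5A\lesssim\ell^{10}B$.

For Theorem~\ref{thm:fast}, note that $m\ge\theta^2n\ge C\ell^2$, and consider the first phase with $A\ge C'L^6B$. Use Proposition~\ref{prop:select} with $s'=s$ if $k(s)=1$, and Proposition~\ref{prop:doubling} otherwise. The phase has $\lesssim L^3$ runs. Each has $\lesssim L$ stages, and each stage costs $\lesssim A$ queries, because a run of \texttt{Doubling} with $ra>A$ is abandoned at once. The total budget is $\lesssim L^4A\lesssim\ell^{10}B$.
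\end{proof}

\section{Proof of the lower bound}

By truncating and padding, we may assume that the algorithm makes exactly $B$ queries $(I_t,J_t)$. We draw the environment at random. The smaller group $G$ is a uniform $m$-subset of $[n]$. Its center is $U_j=\pm h_{\pi(j)}$, with a uniform permutation $\pi$ and uniform signs, all independent. It suffices to bound the average probability of success, so we may take the algorithm to be deterministic. A query with $I_t\in G$ is a \emph{hit}. Let $\Lambda=C_2\log(ndB)$ with $C_2$ a large constant; in particular $\sum_{s\le d}1/s\le\Lambda$.

\subsection{Reduction to a diffusion}

Consider one entry, and let $\mu$ be the corresponding coordinate of its center. The first answer is $\mathcal N(\mu,1)$. Given $N\ge1$ answers $X_1,\dots,X_N$, the next one is Gaussian with mean and variance
\[
\frac{\rho^2(X_1+\dots+X_N)+(1-\rho^2)\mu}{1+(N-1)\rho^2}
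\qquad\text{and}\qquad
\frac{(1-\rho^2)(1+N\rho^2)}{1+(N-1)\rho^2}.
\]
Let $p(0)=0$ and $p(N)=N/(1+(N-1)\rho^2)$. By these formulas, the $N$-th answer can be computed from the earlier ones and an independent $\mathcal N(\sqrt w\mu,1)$ variable, where $w=p(N)-p(N-1)\in[0,1]$.

Let $w_t$ be this weight for the $t$-th query. We may then regard the algorithm as a function of the process
\[
dY_u=\sqrt{w_t}\,\mathbf 1\{I_t\in G\}\,U_{J_t}\,du+dW_u,\qquad u\in(t-1,t],
\]
where $W$ is a Brownian motion. Let $(\mathcal F_u)$ be the filtration of $Y$. The letter $t$ always denotes an integer time.

Let $p_{ij}(u)$ and $S_{ij}(u)$ be the integrals of $w\,du$ and $\sqrt w\,dY$ over the time spent on $(i,j)$ up to $u$. Put $c_j=\sum_{i\in G}p_{ij}$ and $S_j=\sum_{i\in G}S_{ij}$. At integer times, $p_{ij}$ is at most the number of queries of $(i,j)$, and
\begin{equation}\label{eq:cap}
p_{ij}\in\{0\}\cup[1,\rho^{-2}],\qquad c_j\le m\rho^{-2}.
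\end{equation}
Given $(G,U)$, the density of $Y$ with respect to Wiener measure is $\prod_j\exp(U_jS_j-U_j^2c_j/2)$. Given $(G,\pi)$, it is therefore
\begin{equation}\label{eq:lik}
\prod_j\phi(h_{\pi(j)};S_j,c_j),\qquad \phi(h;S,c)=e^{-h^2c/2}\cosh(hS).
\end{equation}
Let $\Omega$ be the event that
\begin{equation}\label{eq:Omega}
|S(u)-U_jc(u)|\le\sqrt{\Lambda(1\vee c(u))}\qquad\text{for all }u\le B,
\end{equation}
for all $j$, all $i\in G$, and each of the three choices $(S,c)=(S_{ij},p_{ij})$, $(S_j,c_j)$ and $(S_j-S_{ij},c_j-p_{ij})$. Given $(G,U)$, each $S-U_jc$ is a continuous martingale with bracket $c\le B$. Applying \eqref{eq:mart} on dyadic ranges of $c$ gives $\P(\Omega^c)\le6nd(2+\log_2B)e^{-\Lambda/4}\le0.01$.

\subsection{Hidden items}

Let
\[
h_\circ^2=\frac{\rho^2}{m\Lambda},\qquad v=\frac1d\sum_{s}\Big(h_s^2\wedge\frac{\rho^2}m\Big).
\]
Call a rank $s$, and the column that carries it, \emph{faint} if $h_s\le h_\circ$ and \emph{visible} otherwise. We split the faint ranks into blocks such that, in each block,
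\begin{equation}\label{eq:block}
\text{the sum of the $h_s^2$ is at most $2h_\circ^2$, and their mean is at most $6v$.}
\end{equation}
Suppose that there are $d_\circ\ge1$ faint ranks, and that their squared gaps sum to $E$. Then $E/d_\circ\le\frac1d\sum_s(h_s^2\wedge h_\circ^2)\le v$. If $E\le h_\circ^2$, one block suffices. Otherwise, deal the faint ranks cyclically, in order, into $q=\lceil E/h_\circ^2\rceil\le d_\circ$ blocks. Each block has at least $d_\circ/(2q)$ ranks. Its sum is at most $h_\circ^2+E/q\le2h_\circ^2\wedge3E/q$. This proves \eqref{eq:block}.

Let $\mathcal K$ record the column of each visible rank and the set of columns of each block. Given $\mathcal K$, the signs and the arrangements within the blocks are independent and uniform. For $i\in G$, let $\mathcal L_i(u)$ be the density of $Y$ up to time $u$ given $(G,\mathcal K)$, divided by the same density with $G$ replaced by $G\setminus\{i\}$. An item $i$ is \emph{hidden at time $t$} if $i\in G$ and $\mathcal L_i(t)\le e$.

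Let $\P^-$ be the law of the experiment in which $G$ is a uniform $(m-1)$-subset. We have $\binom n{m-1}/\binom nm\le2\theta$ and $2e<6$. So for all $F\in\mathcal F_t$, all $G'$ of size $m-1$ and all $i\notin G'$,
\begin{equation}\label{eq:switch}
\P\big(F,\ G=G'\cup\{i\},\ i\text{ hidden at }t\big)\le6\theta\,\P^-(F,\ G=G').
\end{equation}
Summing over $G'$ gives
\begin{equation}\label{eq:switch2}
\P(F,\ i\text{ hidden at }t)\le6\theta\,\P^-(F).
\end{equation}
Thus hidden items cannot be targeted. We measure the information collected on an item $i\in G$ by
\begin{equation}\label{eq:J}
\cJ_i(t)=\sum_{j\text{ visible}}U_j^2p_{ij}(t)\big(1\wedge U_j^2c_j(t)\big)+v^2\sum_{j\text{ faint}}p_{ij}(t)c_j(t).
\end{equation}

\begin{lemma}\label{lem:row}
There are a numerical constant $C_3\ge1$ and an event of probability at most $0.01$ outside which the following holds on $\Omega$. For all $t\le B$, every $i\in G$ with $\cJ_i(t)\le1/(C_3\Lambda^3)$ is hidden at time $t$.
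\end{lemma}

\begin{proof}
Condition on $(G,\mathcal K)$ and fix $i\in G$. Write $S_j^-=S_j-S_{ij}$ and $c_j^-=c_j-p_{ij}$. Let $\beta_j(u)$ and $\beta_j^-(u)$ be the posterior means of $U_j$ given $\mathcal F_u$, computed for the groups $G$ and $G\setminus\{i\}$.

By It\^o's formula, the logarithm of each density has differential $b\,dY-b^2du/2$, where $b$ is the corresponding posterior mean of the drift. For the true group, $Y-\int b\,du$ is an $(\mathcal F_u)$-Brownian motion, by the innovation theorem \cite[Ch.~7]{LS}. Hence $\log\mathcal L_i=\mathcal M+\langle\mathcal M\rangle/2$, for a continuous martingale $\mathcal M$ with
\begin{equation}\label{eq:bracket}
\langle\mathcal M\rangle_t=\sum_j\Big[\int_0^t\beta_j^2\,dp_{ij}+\int_0^t(\beta_j-\beta_j^-)^2\,dc_j^-\Big].
\end{equation}
We show below that on $\Omega$, the condition $\cJ_i(t)\le1$ implies $\langle\mathcal M\rangle_t\le C_3\Lambda^2\cJ_i(t)$. This proves the lemma. Indeed, by \eqref{eq:mart}, the probability that $\mathcal M_u\ge1/2$ and $\langle\mathcal M\rangle_u\le1/\Lambda$ for some $u$ is at most $e^{-\Lambda/8}$, and $ne^{-\Lambda/8}\le0.01$.

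Both posteriors factorize over visible columns and blocks, so we treat these separately.

\medskip\emph{A visible column.} Write $h=|U_j|$, $p=p_{ij}(t)$ and $c=c_j(t)$. Here $\beta_j=h\tanh(hS_j)$ and $\beta_j^-=h\tanh(hS_j^-)$. If $p=0$, the column contributes nothing. Otherwise $1\le p\le c$, and $\cJ_i(t)\le1$ forces $h^2p\le1$, so $h\le1$. By \eqref{eq:Omega}, up to time $t$ we have $|S_{ij}|\le2\sqrt{\Lambda p}$, and also $|S_j|\le2\sqrt{\Lambda c}$ if $h^2c\le1$. Therefore
\[
\beta_j^2\le4\Lambda h^2(1\wedge h^2c),\qquad(\beta_j-\beta_j^-)^2\le4\Lambda h^4p .
\]
Suppose that $z=h^2c_j^-(u)\ge36\Lambda$. Then every point between $hS_j^-$ and $hS_j$ has absolute value at least $z-\sqrt{\Lambda z}-2\sqrt\Lambda\ge z/2$. Since $\tanh'(x)\le4e^{-2|x|}$, the second bound then improves by a factor $16e^{-2z}$. So the second integral in \eqref{eq:bracket} is at most $4\Lambda h^4p\,(c\wedge37\Lambda/h^2)$. In total, the column contributes $\lesssim\Lambda^2h^2p(1\wedge h^2c)$.

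\medskip\emph{A block.} If $\rho=0$, all faint gaps vanish and there is no contribution. Otherwise, let $J$ be the set of columns of the block and $v_0$ its mean squared gap. Write $\bar p_j=p_{ij}(t)$, $\bar c_j=c_j(t)$ and $z_j=\sqrt{\bar p_j\bar c_j}$. By \eqref{eq:cap}, $\bar c_j\le1/(\Lambda h_\circ^2)$. By \eqref{eq:Omega}, up to time $t$,
\[
|S_{ij}|\le2\sqrt{\Lambda\bar p_j},\qquad|S_j|\vee|S_j^-|\le2\sqrt{\Lambda\bar c_j}\le2/h_\circ .
\]
Fix a time $u\le t$. For $\alpha\in[0,1]$, put $x_j=S_j^-+\alpha S_{ij}$. Let $\E_\alpha$ be the expectation over arrangements $(\xi_j)_{j\in J}$ of the magnitudes of the block, with weights proportional to $\prod_j\phi(\xi_j;x_j,c_j^-+\alpha p_{ij})$. By \eqref{eq:block} and $\cosh x\le e^{x^2/2}$, this product lies in $[e^{-1},e^4]$. Under the uniform law, $\xi_j^2$ and $\xi_{j'}^2$ have nonpositive covariance for $j\ne j'$. Hence
\begin{equation}\label{eq:mom}
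\E_\alpha\xi_j^2\lesssim v_0,\qquad\E_\alpha\xi_j^4\lesssim h_\circ^2v_0,\qquad\E_\alpha\xi_j^2\xi_{j'}^2\lesssim v_0^2\le\frac{2h_\circ^2v_0}{|J|}.
\end{equation}
Let $\psi_j=\xi_j\tanh(\xi_jx_j)$, so that $|\psi_j|\le\xi_j^2|x_j|$. The quantity $\E_\alpha\psi_j$ equals $\beta_j^-$ at $\alpha=0$ and $\beta_j$ at $\alpha=1$. In particular $\beta_j^2\lesssim\Lambda v_0^2\bar c_j$. Moreover,
\[
\frac{d}{d\alpha}\E_\alpha\psi_j=S_{ij}\,\E_\alpha\big[\xi_j^2\tanh'(\xi_jx_j)\big]+\sum_{j'\in J}\mathrm{Cov}_\alpha(\psi_j,f_{j'}),
\qquad f_{j'}=\psi_{j'}S_{ij'}-\tfrac12\xi_{j'}^2p_{ij'} .
\]
We have $|\psi_j|\le2\xi_j^2/h_\circ$ and $|f_{j'}|\le5\Lambda\xi_{j'}^2z_{j'}$. Bound each covariance by $\E_\alpha|\psi_jf_{j'}|+\E_\alpha|\psi_j|\,\E_\alpha|f_{j'}|$ and use \eqref{eq:mom}. This gives
\[
|\beta_j-\beta_j^-|\lesssim v_0\sqrt{\Lambda\bar p_j}+\Lambda h_\circ v_0\Big(z_j+\frac1{|J|}\sum_{j'\in J}z_{j'}\Big).
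\]
Now square, multiply by $\bar c_j$, and sum over $j\in J$. By $\Lambda h_\circ^2\bar c_j\le1$ and Jensen's inequality, the result is $\lesssim\Lambda v_0^2\sum_jz_j^2$. The first integrals in \eqref{eq:bracket} obey the same bound. Since $v_0\le6v$, the block contributes $\lesssim\Lambda v^2\sum_{j\in J}\bar p_j\bar c_j$.
\end{proof}

\subsection{Features that are hard to find}

\begin{lemma}\label{lem:col}
Let $B'>0$ and $0<\epsilon<1/(3000\Lambda^2)$. Let $\mathcal H$ be the set of ranks with $h_s>0$ and $B'\le\epsilon\,d\kappa_s\tau_s/s$. Outside an event of probability $0.01$, the following holds on $\Omega$. At every time $t$ by which at most $B'$ hits have occurred, and for every $i\in G$, the visible columns with rank in $\mathcal H$ contribute at most $3000\Lambda^2\epsilon$ to $\cJ_i(t)$.
\end{lemma}

\begin{proof}
Let
\[
\Psi(t)=\sum_{j:\pi(j)\in\mathcal H}\frac{1\wedge U_j^2c_j(t)}{\kappa_{\pi(j)}} .
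\]
If $\Psi(t)<1$, then $U_j^2p_{ij}\le1/\kappa_{\pi(j)}$ for all columns in this sum. This follows from \eqref{eq:cap} when $\kappa_{\pi(j)}>1$, and from $U_j^2p_{ij}\le U_j^2c_j<1$ otherwise. It therefore suffices to show that $\Psi(t)\le3000\Lambda^2\epsilon$.

A column of rank $s$ with $N$ hits has $1\wedge h_s^2c_j\le N/\tau_s$. For $s\in\mathcal H$ with $s>d/2$, we have $1/(\kappa_s\tau_s)\le2\epsilon/B'$. These ranks thus contribute at most $2\epsilon$ to $\Psi(t)$.

Fix now $s\in\mathcal H$ with $s\le d/2$. Among the first $\lfloor B'\rfloor$ hits, let $n_s$ count those that fall in the column $j$ of rank $s$ and are made when $h_s|S_j|\le2$. On $\Omega$, this last condition holds at every integer time at which $h_s^2c_j\le1/\Lambda$. So the first hit in the column is counted, and either all its hits up to time $t$ are counted or $n_s>1/(\Lambda h_s^2)$. In all cases,
\[
1\wedge h_s^2c_j(t)\le\zeta_s:=1\wedge\frac{\Lambda n_s}{\tau_s}.
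\]
We claim that $\E\zeta_s\le28\Lambda B'/(d\tau_s)$. This is trivial if $B'>d\tau_s/4$, so assume the opposite.

Condition on $G$ and $\mathcal F_{t'}$, at an integer time $t'$ with at most $B'$ hits. Write $\P'$ for the posterior of $\pi$, which is proportional to \eqref{eq:lik}. Let $j$ be any column with $h_s|S_j|\le2$. Call a column $j'$ \emph{light} if $h_s^2c_{j'}\le1$. Every other column has at least $\tau_s$ hits, so at most $d/4$ columns are not light. Hence, whatever $\pi$ is, at least $d/4$ light columns have rank larger than $s$. For a light column $j'\ne j$ and any $h'\le h_s$,
\[
\frac{\phi(h_s;S_j,c_j)}{\phi(h';S_j,c_j)}\cdot\frac{\phi(h';S_{j'},c_{j'})}{\phi(h_s;S_{j'},c_{j'})}\le\cosh(2)\,e^{1/2}\le7 .
\]
Exchanging the ranks of $j$ and $j'$ gives $\P'(\pi(j)=s,\ \pi(j')>s)\le7\,\P'(\pi(j')=s)$. Summing over light $j'$ yields $\P'(\pi(j)=s)\le28/d$. The column of the next query, and whether that query is a hit, are determined by $G$ and $\mathcal F_{t'}$. Summing over times gives $\E n_s\le28B'/d$, which proves the claim.

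It follows that $\E\sum_{s\in\mathcal H,\,s\le d/2}\zeta_s/\kappa_s\le28\Lambda\epsilon\sum_s1/s\le28\Lambda^2\epsilon$. Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LB}}

We may assume that $\lambda$ is at least a large constant times $\Lambda^5$. All sets and complexities below are taken at $\gamma=1/\lambda$. By hypothesis $H_3\ge\lambda B$, and at least one of $H_1$ and $H_2$ is at least $\lambda B/2$. We begin with two deterministic bounds, which are only needed when $\rho>0$.

\paragraph{Visible ranks outside $\cS$.} Such a rank has $mh_s^2>\rho^2/\lambda$, so it must have $sh_s^2<\rho^2/\lambda$. By \eqref{eq:cap}, these ranks contribute at most $\sum h_s^2/\rho^2\le\Lambda/\lambda$ to any $\cJ_i(t)$.

\paragraph{Faint ranks.} We show that
\begin{equation}\label{eq:faint}
\frac{v^2}{\rho^2}\Big(\theta B\wedge\frac{dm}{\rho^2}\Big)\le\frac{2\Lambda^2}\lambda .
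\end{equation}
Let $s$ maximize $\frac sd(h_s^2\wedge\rho^2/m)$, and let $v_*$ be the maximum. Then $v\le\Lambda v_*$ and $v_*\le\rho^2/m$. If $dmv_*^2<\rho^4/\lambda$, then \eqref{eq:faint} holds. Otherwise,
\[
s^2h_s^4\,\frac md\ge dmv_*^2\ge\frac{\rho^4}\lambda,\qquad sh_s^2\ge dv_*\ge\frac{dmv_*^2}{\rho^2}\ge\frac{\rho^2}\lambda,
\]
so $s\in\cS'$. We also have $\kappa_s\le\rho^2s/(dv_*)$ and $\tau_s\le s/(dv_*)$. Therefore
\[
\lambda B\le H_3\le\frac{\rho^2}{\theta v_*^2}+\frac n{v_*}\le\frac{2\rho^2}{\theta v_*^2},
\]
and \eqref{eq:faint} holds again.

\medskip
In each of the two cases below, we apply Lemma~\ref{lem:col} with $\epsilon=200/\lambda$. Let $\Omega'$ be the event on which $\Omega$ and the conclusions of Lemmas~\ref{lem:row} and~\ref{lem:col} hold. Then $\P(\Omega')\ge0.97$. On $\Omega'$, any bound $\cJ_i(t)\lesssim\Lambda^2/\lambda$ implies that $i$ is hidden at time $t$.

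\paragraph{Case 1: $H_1\ge\lambda B/2$.} Take $B'=100\,\theta B$, so that $\cS\subseteq\mathcal H$. As long as at most $B'$ hits have occurred, \eqref{eq:cap} gives $\sum_jp_{ij}c_j\le\rho^{-2}(B'\wedge dm/\rho^2)$. By \eqref{eq:faint}, the faint part of $\cJ_i$ is then $\lesssim\Lambda^2/\lambda$. So on $\Omega'$, all items of $G$ are hidden as long as at most $B'$ hits have occurred.

Apply \eqref{eq:switch2} with $F=\{I_{t+1}=i\}$, and sum over $i$ and $t<B$. The expected number of queries to items that are hidden just before the query is at most $6\theta B$. On $\Omega'$, if more than $B'$ hits occur, then the first $\lfloor B'\rfloor+1$ hits are all such queries. By Markov's inequality this has probability at most $0.06$. So with probability at least $0.91$, all items of $G$ are hidden at time $B$.

\paragraph{Case 2: $H_2\ge\lambda B/2$.} Take $B'=B$ and $N_0=200B/n$. A rank $s\in\cS\setminus\mathcal H$ has $d\kappa_s\tau_s/s<\lambda B/4$, and hence $\tau_s\ge\lambda B/(4n)=\lambda N_0/800$.

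Consider an item $i\in G$ that has received at most $N_0$ queries. If it has received none, then $\cJ_i=0$. Otherwise $N_0\ge1$, so the ranks in $\cS\setminus\mathcal H$ have $\tau_s>1$ and $h_s^2\le800/(\lambda N_0)$. The visible ones contribute at most $800/\lambda$ to $\cJ_i$. Moreover $\sum_jp_{ij}c_j\le m\rho^{-2}(N_0\wedge d/\rho^2)$ and $mN_0=200\,\theta B$, so the faint part is $\lesssim\Lambda^2/\lambda$ by \eqref{eq:faint}. On $\Omega'$, an item of $G$ is therefore hidden as long as it has received at most $N_0$ queries.

Let $F$ be the event that query $t+1$ is the $(\lfloor N_0\rfloor+1)$-th query to item $i$. Over all $i$ and $t$, at most $B/N_0$ of these events occur. By \eqref{eq:switch2}, the expected number of items that are hidden just before such a query is at most $6\theta B/N_0=0.03m$. By Markov's inequality, this number is below $m/2$ with probability at least $0.94$. So with probability at least $0.91$, at least $m/2$ items are hidden at time $B$.

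\paragraph{Conclusion.} Let $F_{G',i}$ be the event that the algorithm returns the partition into $G'\cup\{i\}$ and its complement. For fixed $G'$, these events are disjoint as $i$ ranges outside $G'$. Summing \eqref{eq:switch} over $G'$ and $i$ gives
\[
\E\big[\mathbf 1\{\text{the output is correct}\}\cdot\#\{i\text{ hidden at time }B\}\big]\le6\theta .
\]
In both cases, the output is therefore correct with probability at most $0.09+12\theta/m=0.09+12/n\le1/4$. \qed

\section{Technical results}

For a continuous local martingale $\mathcal M$ started at $0$ and $x,V>0$, Ville's inequality applied to the exponential supermartingale gives
\begin{equation}\label{eq:mart}
\P\big(\exists u:\ \mathcal M_u\ge x,\ \langle\mathcal M\rangle_u\le V\big)\le e^{-x^2/(2V)}.
\end{equation}

\begin{lemma}\label{lem:sampling}
(a) A hypergeometric variable with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

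(b) Let $m\ge2$ and $n\ge20$. Any $a$ fixed positions of a fold contain at least $\theta a/24$ mixed pairs, except with probability $2e^{-\theta a/96}$.
\end{lemma}

\begin{proof}
Part (a) is the Chernoff bound, which also holds for sampling without replacement \cite[Thm.~4]{Hoeffding}. For (b), the first members of the pairs form a uniform $a$-subset of $\{2,\dots,n\}$. By (a), at least $\theta a/4$ of them are in the smaller group, except with probability $e^{-\theta a/16}$. Given the first members, their partners are drawn uniformly from the remaining items. Among these, the larger group has proportion at least $(n/2-1-a)/(n-1-a)\ge1/3$. Apply (a) again.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $N_1,\dots,N_k$ be independent $\sigma$-subGaussian vectors in $\R^b$, and let $z>0$. With probability at least $1-3e^{-z}$,
\[
\Big\|\sum_uN_u\Big\|^2\le k\sigma^2(2b+4z),\qquad\Big|\sum_{u\ne u'}\ip{N_u}{N_{u'}}\Big|\le k\sigma^2\big(8\sqrt{bz}+12z\big).
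\]
\end{lemma}

\begin{proof}
For $I\subseteq[k]$, let $V_I=\sum_{u\in I}N_u$. Integrating over an independent standard Gaussian vector gives
\[
\E e^{\alpha\|V_I\|^2}\le(1-2\alpha k\sigma^2)^{-b/2}\le e^{2\alpha bk\sigma^2}\qquad\text{for }0\le\alpha\le\frac1{4k\sigma^2}.
\]
This yields the first bound. For the second we use decoupling, as in \cite[Ch.~6]{Vershynin}. The sum $X=\sum_{u\ne u'}\ip{N_u}{N_{u'}}$ is the average of $4\ip{V_I}{V_{I^c}}$ over all $I$. By Jensen's inequality, for $|\omega|\le1/(6k\sigma^2)$,
\[
\E e^{\omega X}\le\max_I\E e^{8\omega^2k\sigma^2\|V_I\|^2}\le e^{16\omega^2k^2\sigma^4b}.
\]
Apply Markov's inequality with $|\omega|=(k\sigma^2)^{-1}\big(\frac14\sqrt{z/b}\wedge\frac16\big)$.
\end{proof}

\end{document}
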